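# The Trade-off Between Error and Cells in Linearizing Convex Lipschitz Losses, for Every Integrable Distribution, up to a Factor Depending Only on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to linearize an expected convex loss is to divide the range of the random vector into cells and replace each cell by its conditional mean. For a scalar random variable, a greedy rule finds the fewest intervals that achieve a given error. We treat random vectors in $\mathbb R^d$, with the error measured uniformly over all convex losses whose subgradients lie in a given convex body.

For every distribution with a finite mean and every error $\epsilon>0$, we determine the least number of cells up to a factor $2^{O(d^2)}$. Within this factor, one polyhedral partition serves all losses with as few cells as the hardest single loss needs, and no deterministic adaptive method does better in the worst case. The number is given by a variational formula in which every test function yields a precomputable bound. For finite rational data, a polytope of subgradients and fixed $d$, we find such a partition in time polynomial in the input size and the inverse normalized error. As an application, the worst-case number of cells for $L$-Lipschitz losses under the sole assumption $\mathbb E|X|\le R$ has order $(LR/\epsilon)^{(d+1)/2}$ in fixed dimension.

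## 1. Introduction

Many stochastic programs contain a term
$$\ell_X(s)=\mathbb E[Q(s,X)],$$
where $s$ is a decision, $X$ is a random vector in $\mathbb R^d$, and $Q(s,\cdot)$ is convex. The simplest case is the first-order loss function $\mathbb E[\max(X-s,0)]$ of inventory theory. Another is the linear recourse cost $Q(s,x)=\min\{q^\top y: Wy=x-Ts,\ y\ge0\}$. The slopes of $Q(s,\cdot)$ are prices, and we assume that they lie in a known convex body $D$.

To put such a term into a linear model, one divides $\mathbb R^d$ into cells and replaces $X$ by its conditional mean on each cell. Jensen's inequality makes the result a lower bound. Each cell adds a scenario to the model, so one wants the fewest cells that meet a prescribed error.

Takazawa (2023) studied this question for $d=1$, where cells correspond to breakpoints. That paper gives a greedy algorithm that is optimal for the given distribution. It also gives a bound of order $\sqrt{W/\epsilon}$, known in advance, on an interval of width $W$. Both arguments use the order of the line and the fact that a single function, $\mathbb E[\min(s,X)]$, records the error for all convex losses.

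For $d\ge2$, different losses favor cells of different shapes. A minimax argument reconciles them only through a random partition, and for general convex families of losses the randomness cannot be removed cheaply (Appendix A). We show that it can be removed for the family of all convex losses with slopes in $D$. Our results hold for every $X$ with a finite mean, and all constant factors depend only on $d$.

1. One polyhedral partition achieves error $\epsilon$ for all these losses, with at most a constant times the number of cells that the hardest single loss needs. The error is not relaxed, and there is no logarithmic factor.
2. This number is also optimal, up to a constant, among all deterministic methods that are accurate on the whole family. These include arbitrary weighted scenario sets and adaptive refinement.
3. The number is given, up to a constant, by a formula involving volumes of approximate subdifferentials. Simple test functions in the formula give precomputable bounds with sharp exponents.
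4. For finite rational data, a polytope $D$ and fixed $d$, an algorithm finds the partition in time polynomial in the input size and the inverse normalized error.

Earlier work falls into three groups. The first concerns bounds from conditional means. They go back to Huang et al. (1977) and Birge and Wets (1986), and Maggioni and Spinelli (2027) survey them. Rossi et al. (2014) optimize a fixed number of cells for the normal distribution. Song and Luedtke (2015) refine the cells while the program is being solved.

The second group concerns rates. One Lipschitz convex function on a ball can be approximated by $n$ affine pieces with error $O(n^{-2/d})$ (Dudley, 1974). Katscher et al. (1996) obtain the same optimal order for integrating convex functions against Lebesgue measure on a cube. Lemaire et al. (2020) prove the rate $n^{-2}$ for Lipschitz convex functions and regular densities on the line. Boutoille and Pagès (2026) find the asymptotic constant for one smooth strictly convex function. These results are asymptotic or concern a particular or worst-case distribution, whereas ours concern each distribution at each accuracy.

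The third group is scenario reduction (Dupačová et al., 2003). Rujeerapaiboon et al. (2022) give constant-factor algorithms for the Wasserstein distance. That distance ignores convexity, and for the uniform distribution on a cube it requires order $\epsilon^{-d}$ scenarios instead of $\epsilon^{-d/2}$. Henrion and Römisch (2022) measure the error by the recourse functions themselves, which leads to semi-infinite programs.

Our proof borrows several devices:

- The constraint that defines our potential is the dual constraint of facility location (see Jain and Vazirani, 2001). The same equation appears in quadratically regularized transport (Lorenz et al., 2021).
- The main loop is an auction in the sense of Bertsekas (1988).
- Lemma 4.1 is a version of the economic cap covering argument (Ewald et al., 1970; Bárány and Larman, 1988).
- The loss used for the lower bound is a conditional value-at-risk (Rockafellar and Uryasev, 2000).

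The step that connects them is Lemma 3.2, which controls all losses through one potential.

## 2. Research Setting and Outline

### 2.1. Scope and Setting

> **Input:** a random vector $X$ in $\mathbb R^d$ with $\mathbb E|X|<\infty$, a compact convex set $D\subset\mathbb R^d$ with nonempty interior, and $\epsilon>0$.
>
> **Task:** choose a finite Borel partition $\mathcal I=(I_1,\dots,I_n)$ of $\mathbb R^d$, and let $\tilde X=\mathbb E[X\mid X\in I_i]$ on the event $X\in I_i$.
>
> **Evaluation:** the number of cells $n$, and the errors
> $$e_f(\mathcal I)=\mathbb E f(X)-\mathbb E f(\tilde X)\ge0\qquad(f\in\mathcal F),$$
> where $\mathcal F$ is the set of convex $f:\mathbb R^d\to\mathbb R$ whose subgradients all lie in $D$.

Suppose that $Q(s,\cdot)\in\mathcal F$ for all $s$ and that $\sup_{f\in\mathcal F}e_f(\mathcal I)\le\epsilon$. Then $0\le\ell_X(s)-\ell_{\tilde X}(s)\le\epsilon$ for every decision $s$. For $d=1$ and $D=[0,1]$, each $f\in\mathcal F$ is an affine function plus a mixture of hinges of total weight at most one. In that case $\sup_f e_f$ is exactly the maximum error of the first-order loss function over the line.

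We call a partition *polyhedral* if there are affine functions $a_1,\dots,a_n$ such that $x\in I_i$ exactly when $i$ is the first index maximizing $a_i(x)$. The cells of such a partition are convex. For convex $h$ and $\tau\ge0$, the approximate subdifferential is
$$\partial_\tau h(x)=\{u: h(x)+h^*(u)-\langle x,u\rangle\le\tau\},$$
where $h^*$ is the convex conjugate. We compare four numbers.

- $n_{\rm all}(\epsilon)$ is the least number of cells of a polyhedral partition with $e_f\le\epsilon$ for all $f\in\mathcal F$.
- $n_{\rm each}(\epsilon)$ is the least $n$ with $V_n(X)\le\epsilon$, where
$$V_n(X)=\sup_{f\in\mathcal F}\ \inf_{|\mathcal I|\le n}e_f(\mathcal I).$$
Here the partition is arbitrary and may depend on the loss.
- $n_{\rm eval}(\epsilon)$ is the least number of queries with which a deterministic method can estimate $\mathbb Ef(X)$ within $\epsilon$ for every $f\in\mathcal F$. The method knows $D$ and the law of $X$, and it chooses its query points adaptively. Each query returns the value of $f$ and an arbitrary subgradient.
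- $n_{\rm vol}(\epsilon)$ is the infimum of all $N\ge1$ for which some $h\in\mathcal F$ and some Borel function $\tau\ge0$ satisfy
$$\mathbb E\,\tau(X)\le\epsilon,\qquad \operatorname{vol}\big(\partial_{\tau(X)}h(X)\big)\ge\frac{\operatorname{vol}(D)}{N}\quad\text{almost surely}.\tag{1}$$

**Theorem 2.1.** There is an absolute constant $C$ such that the following hold with $C_d=C^{d^2}$, for all $d$, all $X$ and $D$ as above, and all $\epsilon>0$.

1. $n_{\rm each}(\epsilon)\le n_{\rm all}(\epsilon)\le C_d\,\kappa^d\,n_{\rm each}(\kappa\epsilon)$ for every $\kappa\ge1$.
2. $n_{\rm eval}(\epsilon)\le n_{\rm all}(\epsilon)\le C_d\,n_{\rm eval}(\epsilon)$.
3. $C_d^{-1}\,n_{\rm vol}(\epsilon)\le n_{\rm all}(\epsilon)\le C_d\,n_{\rm vol}(\epsilon)$.

With $\kappa=1$, part 1 says that tailoring the cells to the hardest loss saves only a constant factor. With $\kappa>1$, it bounds the size needed at a fine accuracy in terms of the size needed at a coarse one.

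**Theorem 2.2.** Fix $d$. Let $X$ have finitely many values $x_j$, let $D$ be a polytope, and let all data be rational. Put $\Omega=\max_j\max_{u\in D}|\langle x_j,u\rangle|$. A deterministic algorithm finds a polyhedral partition with at most $C_d\,n_{\rm each}(\epsilon)$ cells and $e_f\le\epsilon$ for all $f\in\mathcal F$. Its running time is polynomial in the input size and $\Omega/\epsilon$.

### 2.2. Structure of the Paper

Section 3 introduces the potential and the error estimate. Section 4 gives an algorithm that either returns a small partition or fails. Section 5 turns a failure into a lower bound and proves both theorems. Section 6 derives precomputable bounds, and Section 7 concludes.

### 2.3. Notation and Assumptions

We write $\rho$ for the uniform probability measure on $D$, and put $L=\max_{u\in D}|u|$ and $t_+=\max(t,0)$. Every affine minorant of a function in $\mathcal F$ has its slope in $D$. Conversely, every finite-valued supremum of affine functions with slopes in $D$ belongs to $\mathcal F$.

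Let $g:D\to[0,\infty]$ be convex and vanish at some point. Shrinking a sublevel set toward that point gives
$$\rho\{g\le st\}\ge s^d\rho\{g\le t\}\qquad(0<s\le1,\ t\ge0).\tag{2}$$
In particular, $\rho\{g\le t\}$ is continuous in $t>0$.

We also use two inequalities for a convex body $H\subset\mathbb R^d$ with centroid $o$:
$$\operatorname{vol}\big(H\cap(2o-H)\big)\ge2^{-d}\operatorname{vol}(H),\qquad \operatorname{vol}(H-H)\le4^d\operatorname{vol}(H).\tag{3}$$
They are due to Milman and Pajor (2000) and to Rogers and Shephard (1957), respectively.

## 3. Analysis of Approximation Error

### 3.1. Partitions and Affine Minorants

**Lemma 3.1.** For $f\in\mathcal F$ and a partition $\mathcal I$,
$$e_f(\mathcal I)=\min\sum_i\mathbb E\big[(f-A_i)(X);\,X\in I_i\big],$$
where the minimum is over affine functions $A_i\le f$.

*Proof.* Let $m_i$ be the conditional mean of a cell of positive probability. Then
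$$\mathbb E[A_i(X);X\in I_i]=P(X\in I_i)A_i(m_i)\le P(X\in I_i)f(m_i),$$
with equality when $A_i$ is tangent to $f$ at $m_i$. ∎

Minimizing over partitions gives
$$V_n(X)=\sup_{f\in\mathcal F}\ \inf_{A_1,\dots,A_n\le f}\mathbb E\big[f(X)-\max_iA_i(X)\big].\tag{4}$$
The integrand is $2L$-Lipschitz, so
$$|V_n(X)-V_n(X')|\le2L\,\mathbb E|X-X'|.\tag{5}$$
Approximating $X$ by finite-valued vectors shows that $V_n(X)\to0$. Hence $n_{\rm each}(\epsilon)$ is finite.

### 3.2. One Potential for All Losses

Consider points $x_1,\dots,x_M$ with probabilities $p_1,\dots,p_M$. Given $\lambda>0$ and offsets $b_1,\dots,b_M\in\mathbb R$, define
$$\psi(u)=\min\Big\{t\ge0:\ \sum_jp_j\big(\langle x_j,u\rangle+b_j-t\big)_+\le\lambda\Big\}\qquad(u\in\mathbb R^d).\tag{6}$$
The sum is a scalar first-order loss function, and $\psi(u)$ is the least stock level at which the expected shortage is at most $\lambda$.

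The epigraph of $\psi$ is a polyhedron, so $\psi$ is convex and piecewise linear. It is nondecreasing in each $b_j$, and
$$|\psi(u)-\psi(u')|\le\max_j|\langle x_j,u-u'\rangle|.\tag{7}$$
We put
$$w_j(u)=\langle x_j,u\rangle+b_j-\psi(u),\qquad \tau_j=\max_Dw_j,\qquad g_j=\tau_j-w_j,$$
and
$$K_j=\{u\in D:w_j(u)>0\}=\{u\in D:g_j(u)<\tau_j\}.$$
On $D$, each $g_j$ is convex with minimum $0$, and any two of these functions differ by an affine function. By (6),
$$\sum_jp_j\,w_j(u)_+\le\lambda,\quad\text{with equality when }\psi(u)>0.\tag{8}$$

Let $f\in\mathcal F$, and fix a subgradient $f'(y)$ at every point $y$. Where $\psi$ is differentiable, let $T_u$ be the tangent of $f$ at $y=\nabla\psi(u)$:
$$T_u(x)=f(y)+\langle f'(y),x-y\rangle.$$
Only finitely many points $y$ occur, and they do not depend on $f$.

**Lemma 3.2.** For every $f\in\mathcal F$,
$$\sum_jp_j\int_{K_j}(f-T_u)(x_j)\,d\rho(u)\le d\lambda.$$

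*Proof.* Consider the continuous piecewise linear vector field
$$F(u)=\lambda f'(0)+\sum_jp_j\,w_j(u)_+\big(f'(x_j)-f'(0)\big).$$
By (8), $F(u)/\lambda$ is a convex combination of subgradients, so it lies in $D$. At a boundary point $u$ of $D$ with outer normal $\nu$, we therefore have $\langle F(u),\nu\rangle\le\lambda\langle u,\nu\rangle$. The divergence theorem, applied to $F$ and to the field $u\mapsto u$, gives
$$\int\operatorname{div}F\,d\rho\le d\lambda.$$

For almost every $u$, with $y=\nabla\psi(u)$,
$$\operatorname{div}F(u)=\sum_{j:\,w_j(u)>0}p_j\big\langle f'(x_j)-f'(0),\,x_j-y\big\rangle.$$
In this sum we may replace $f'(0)$ by $f'(y)$. Indeed, if $\psi(u)=0$, then $u$ minimizes $\psi$ and so $y=0$. If $\psi(u)>0$, differentiating the equality in (8) gives $\sum_{j:\,w_j(u)>0}p_j(x_j-y)=0$.

Finally, convexity gives $f(x_j)-f(y)\le\langle f'(x_j),x_j-y\rangle$, and hence
$$(f-T_u)(x_j)\le\langle f'(x_j)-f'(y),x_j-y\rangle.$$
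Summing over $j$ and integrating proves the lemma. ∎

Every integrand in Lemma 3.2 is nonnegative. If the sets $K_j$ of several points contain a common set of large volume, the average of $T_u$ over that set is a good affine minorant for all those points. This holds whatever the loss is, and it tells us which points to put in one cell.

## 4. Partition Algorithm

The algorithm has two parameters, $N\ge1$ and $\lambda>0$. It tries to give every $K_j$ measure at least $1/N$.

We first round $X$. Put $\eta=\lambda/200$, and choose $R$ with $L\,\mathbb E[|X|;|X|>R]\le\eta$. Choose a finite-valued function $X'$ of $X$ such that

- $|X'|\le R$ and $L|X-X'|\le\eta$ when $|X|\le R$;
- $X'=0$ when $|X|>R$.

Then $L\,\mathbb E|X-X'|\le2\eta$. If $X$ is already finite-valued, we take $X'=X$. The notation of Section 3.2 now refers to the values $x_j$ and probabilities $p_j$ of $X'$.

**Algorithm 1**

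1. Set $\Omega=\max_j\max_{u\in D}|\langle x_j,u\rangle|$ and $b_j=-\Omega$ for all $j$.
2. While $\min_D\psi=0$ and some $j$ has $\rho\{w_j>\lambda/4\}<1/N$, increase one such $b_j$ by $\lambda/4$ and recompute $\psi$.
3. If $\min_D\psi>0$, report *failure*.
4. Otherwise, apply Lemma 4.1 below to the pairs $(g_j,\tau_j)$. Return the polyhedral partition defined by
$$a_i(x)=\langle x,o_i\rangle-\psi(o_i)-\tau_i/11\qquad(i\in\Sigma).$$

### 4.1. Selection of the Cells

**Lemma 4.1.** Let $g_1,\dots,g_M:D\to[0,\infty]$ be closed convex functions with minimum $0$, any two of which differ by an affine function. Suppose that $\tau_j\ge0$ and $\rho\{g_j\le\tau_j\}\ge1/N$ for all $j$.

Then there are an index set $\Sigma$ with $|\Sigma|\le44^dN$ and, for $i\in\Sigma$, convex sets $S_i\subset D$ with centers $o_i$ and $\rho(S_i)\ge22^{-d}/N$. With $c(j,i)=g_j(o_i)+\tau_i/11$, they satisfy:

(a) $g_j\le2c(j,i)$ on $S_i$, for all $j$ and all $i\in\Sigma$;

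(b) $\min_{i\in\Sigma}c(j,i)\le5\tau_j/11$ for all $j$.

*Proof.* Let $H_j=\{g_j\le\tau_j/11\}$, let $o_j$ be its centroid, and put $S_j=H_j\cap(2o_j-H_j)$. By (2) and (3), $\rho(S_j)\ge22^{-d}/N$.

Let $v,v'\in H_i$ have midpoint $m$. Adding an affine function does not change second differences, so
$$g_j(v)+g_j(v')-2g_j(m)=g_i(v)+g_i(v')-2g_i(m)\le2\tau_i/11.$$
Since $g_j(v')\ge0$, this gives
$$g_j(v)\le2g_j(m)+2\tau_i/11.\tag{9}$$
Taking $v\in S_i$ and $v'=2o_i-v$ proves (a).

Let $S_j'=o_j+\frac12(S_j-o_j)$. Scan the indices in nondecreasing order of $\tau_j$. Add $j$ to $\Sigma$ when $S_j'$ is disjoint from all $S_i'$ selected before. The selected sets are disjoint and each has measure at least $44^{-d}/N$. Hence $|\Sigma|\le44^dN$.

For every $j$ there is an $i\in\Sigma$, possibly $j$ itself, with $\tau_i\le\tau_j$ and a point $m\in S_i'\cap S_j'$. Apply (9) with $v=o_i$ and $v'=2m-o_i\in S_i$. Since $g_j(m)\le\tau_j/11$, we get $g_j(o_i)\le4\tau_j/11$. This proves (b). ∎

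### 4.2. Termination

**Lemma 4.2.** Step 2 increases each offset at most $16\Omega/\lambda+2$ times. At all times,
$$\rho\{w_j>\lambda/2\}<1/N\qquad\text{for every }j.\tag{10}$$

*Proof.* Whenever an increase is made, $\min_D\psi=0$, so (7) gives $\psi\le2\Omega$ on $D$. If $b_j>3\Omega+\lambda/4$, then $w_j>\lambda/4$ on all of $D$, and $b_j$ is not increased. This gives the bound on the number of increases.

Initially $w_j\le0$ on $D$, so (10) holds. Increasing $b_j$ does not decrease $\psi$. It therefore raises $w_j$ by at most $\lambda/4$ and raises no other $w_k$. The condition in Step 2 shows that (10) is preserved. ∎

### 4.3. Upper Bounds on Cells and Error

**Proposition 4.3.** Suppose that Algorithm 1 does not fail, and put $\delta=2d\,22^dN\lambda$. The returned partition has at most $44^dN$ cells and satisfies $e_f\le\delta$ for every $f\in\mathcal F$. Moreover, $n_{\rm vol}(\delta)\le N$.

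*Proof.* At Step 4 we have $\rho(K_j)\ge1/N$ and $\tau_j>\lambda/4$ for every $j$. Thus Lemma 4.1 applies and bounds the number of cells.

Suppose that $|X|\le R$, $X'=x_j$ and $X\in I_i$. Then $i$ maximizes $a_i(x_j)$ up to an additive error $2\eta$. Since $c(j,i)=\tau_j-b_j-a_i(x_j)$, Lemma 4.1(b) gives
$$c(j,i)\le5\tau_j/11+2\eta<\tau_j/2.$$
Here we used $2\eta=\lambda/100<\tau_j/22$. By Lemma 4.1(a), $S_i\subset K_j$.

Fix $f\in\mathcal F$, and let $A_i$ be the average of $T_u$ over $u\in S_i$. This is an affine minorant of $f$. In the situation just described,
$$(f-A_i)(X)\le(f-A_i)(x_j)+2\eta\le22^dN\int_{K_j}(f-T_u)(x_j)\,d\rho(u)+2\eta.$$
Now suppose that $|X|>R$. By (7), $|\nabla\psi|\le R$, so
$$(f-T_u)(X)\le2L|X-\nabla\psi(u)|\le4L|X|.$$
Lemmas 3.1 and 3.2 therefore give
$$e_f\le22^dN\,d\lambda+6\eta\le\delta.$$

For the last statement, let $h(x)=\max_{u\in D}(\langle x,u\rangle-\psi(u))$. Then $h\in\mathcal F$, and on $D$ we have $h^*=\psi$ and
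$$g_j(u)=h(x_j)+h^*(u)-\langle x_j,u\rangle.$$
Define $\tau(X)=\tau_j+2L|X-x_j|$ on the event $X'=x_j$. On this event, $K_j\subset\partial_{\tau(X)}h(X)$. By (8) and (2),
$$\lambda\ge\sum_jp_j\int_0^{\tau_j}\rho\{g_j\le t\}\,dt\ge\frac{1}{(d+1)N}\sum_jp_j\tau_j.$$
Hence $\mathbb E\tau(X)\le(d+1)N\lambda+4\eta\le\delta$. ∎

## 5. Lower Bounds on the Number of Cells

### 5.1. A Failure Produces a Hard Loss

**Proposition 5.1.** Let $r\ge1$, and let $n$ be a positive integer with $N\ge4(8dr)^dn$. If Algorithm 1 fails, then
$$V_n(X)>\frac{rN\lambda}{1400\,d}.$$

*Proof.* **Step 1: the sets $G_j$.** Put $\sigma_j=\tau_j-\lambda/2$ and $z_j=(w_j-\lambda/2)_+=(\sigma_j-g_j)_+$. At failure, (8) is an equality on $D$. Together with (10), this gives
$$\sum_jp_jz_j\ge\lambda/2\ \text{ on }D,\qquad \rho\{z_j>0\}<1/N.\tag{11}$$
From now on we consider only indices with $\sigma_j>0$, since $z_j$ vanishes on $D$ for the others.

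Let $\alpha=r^d/N$, so that $1/N\le\alpha\le1/(4(8d)^dn)$. By continuity there is $t_j\ge\sigma_j$ such that the convex set $G_j=\{u\in D:g_j(u)\le t_j\}$ has measure $\alpha$. By (2) and (11), $(\sigma_j/t_j)^d\alpha\le1/N$. Thus
$$t_j\ge r\sigma_j.\tag{12}$$

**Step 2: the loss.** For a measurable $\omega:D\to[0,1]$ with $\int\omega\,d\rho=\alpha$, define
$$A_\omega(x)=\frac1\alpha\int\big(\langle x,u\rangle-\psi(u)\big)\,\omega(u)\,d\rho(u).$$
Let $f=\max_\omega A_\omega$. All slopes lie in $D$, so $f\in\mathcal F$.

The coefficient vectors of the functions $A_\omega$ form a compact convex subset of $\mathbb R^{d+1}$. By convex duality, every affine minorant of $f$ lies below some $A_\omega$. In view of (4), it suffices to consider $n$ functions $A_{\omega_1},\dots,A_{\omega_n}$.

We say that $\omega$ *serves* $j$ if $\int_{G_j}\omega\,d\rho\ge7\alpha/8$.

**Step 3: a point that is not served has a large error.** Compare $\omega$ with the indicator of $G_j$, which has the same integral:
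$$f(x_j)-A_\omega(x_j)\ge\frac1\alpha\int(g_j-t_j)(\omega-\mathbf 1_{G_j})\,d\rho\ge\frac1\alpha\int_{G_j}(t_j-g_j)(1-\omega)\,d\rho.$$
If $\omega$ does not serve $j$, then $\int_{G_j}(1-\omega)\,d\rho>\alpha/8$. By (2), the part of $G_j$ on which $t_j-g_j<t_j/(16d)$ has measure at most $\alpha/16$. Using (12), we obtain
$$f(x_j)-A_\omega(x_j)\ge\frac{t_j}{256\,d}\ge\frac{r\sigma_j}{256\,d}.\tag{13}$$

**Step 4: the served sets occupy little volume.** Suppose that $\omega$ serves both $j$ and $k$, and put $H=G_j\cap G_k$. Then $\rho(H)\ge\int_H\omega\,d\rho\ge3\alpha/4$.

Let $u\in G_j$. Both $H$ and $(1-\frac1{2d})H+\frac1{2d}u$ lie in $G_j$. Their measures add up to at least $\frac32\cdot\frac34\alpha>\alpha$, so they intersect. It follows that
$$u\in2d\,G_k-(2d-1)G_k.$$
The right-hand side is contained in a translate of $2d(G_k-G_k)$.

Now fix $k$ and let $j$ vary. By (3), the sets $G_j$ of all indices served by one $\omega$ have a union of measure at most $(8d)^d\alpha$. For $\omega_1,\dots,\omega_n$ together, the union has measure at most $1/4$.

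**Step 5: summation.** Let $J$ be the set of indices served by none of the $\omega_i$. Outside the union from Step 4, $z_j=0$ for every $j\notin J$. By (11),
$$\frac34\cdot\frac\lambda2\le\sum_{j\in J}p_j\int z_j\,d\rho\le\frac1N\sum_{j\in J}p_j\sigma_j.$$
With (13), this gives $V_n(X')\ge3rN\lambda/(2048d)$.

By (5), passing from $X'$ to $X$ costs at most $4\eta=\lambda/50$. This is at most $rN\lambda/(1600d)$, because $N\ge32d$. Finally, $3/2048-1/1600>1/1400$. ∎

### 5.2. Optimality

*Proof of Theorem 2.1, parts 1 and 2.* The first inequality in each part is immediate from the definitions.

Given $\epsilon$ and $\kappa$, put
$$n=n_{\rm each}(\kappa\epsilon),\qquad r=2800\,d^2\,22^d\kappa,\qquad N_0=4(8dr)^dn.$$
Run Algorithm 1 with any $N\ge N_0$ and
$$\lambda=\frac{\epsilon}{2d\,22^dN}.\tag{14}$$
A failure would give $V_n(X)>\kappa\epsilon$ by Proposition 5.1, contradicting the choice of $n$. So the algorithm succeeds. Proposition 4.3 with $N=N_0$ gives
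$$n_{\rm all}(\epsilon)\le44^dN_0\le2^{O(d^2)}\kappa^d\,n_{\rm each}(\kappa\epsilon),\qquad n_{\rm vol}(\epsilon)\le N_0.\tag{15}$$
This proves part 1.

Now consider a method with error $\epsilon$ that makes at most $n$ queries. Run it on $f\in\mathcal F$, and let $\underline f$ be the maximum of the tangents it receives. Then $\underline f\in\mathcal F$, and all the answers are also valid for $\underline f$.

The output is therefore within $\epsilon$ of both $\mathbb Ef(X)$ and $\mathbb E\underline f(X)$. By (4), $V_n(X)\le2\epsilon$. Hence $n_{\rm each}(2\epsilon)\le n_{\rm eval}(\epsilon)$, and part 2 follows from (15) with $\kappa=2$. ∎

*Proof of Theorem 2.2.* Run Algorithm 1 for $N=1,2,4,\dots$, with $\lambda$ as in (14), and stop at the first success. The preceding proof with $\kappa=1$ shows that this happens at some $N\le2N_0$. Proposition 4.3 then gives the stated error and size.

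Since $n_{\rm each}(\epsilon)\le M$, we have $N=O(M)$ for fixed $d$. By Lemma 4.2, the total number of increases is polynomial in $M$ and $\Omega/\epsilon$. All offsets lie in $-\Omega+(\lambda/4)\mathbb Z$ and have polynomial encoding length.

The sum in (6) is affine on each of the $O(M^{d+1})$ cells of the arrangement of the hyperplanes $t=\langle x_j,u\rangle+b_j$. This gives a description of polynomial size for the epigraph of $\psi$. All remaining operations are linear programs, intersections, volumes and centroids of rational polytopes. In fixed dimension, each takes polynomial time. ∎

### 5.3. The Volume Formula

*Proof of Theorem 2.1, part 3.* The first inequality follows from (15) with $\kappa=1$. For the second, by part 1 it suffices to show that (1) implies $n_{\rm each}(\epsilon)\le88^dN$.

Suppose first that $X$ has finitely many values $x_j$. Let $f\in\mathcal F$ and $\bar f=(f+h)/2\in\mathcal F$. Then
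$$\partial_{\tau(x_j)/2}\bar f(x_j)\supset\tfrac12f'(x_j)+\tfrac12\partial_{\tau(x_j)}h(x_j),$$
and the right-hand side has measure at least $2^{-d}/N$.

Apply Lemma 4.1 with $2^dN$ in place of $N$, with $\tau_j=\tau(x_j)/2$, and with
$$g_j(u)=\bar f(x_j)+\bar f^*(u)-\langle x_j,u\rangle.$$
It yields at most $88^dN$ affine minorants $\langle\cdot,o_i\rangle-\bar f^*(o_i)$ of $\bar f$. At each $x_j$, their maximum is within $5\tau(x_j)/22$ of $\bar f$. By Lemma 3.1, the partition that they define satisfies
$$e_f\le e_f+e_h=2e_{\bar f}\le\tfrac5{11}\,\mathbb E\tau(X).$$

For general $X$, call a point admissible if it satisfies the volume condition in (1). Cut a large ball into small pieces. In each piece of positive probability, move $X$ to an admissible point of that piece at which $\tau$ does not exceed its conditional mean. Outside the ball, move $X$ to one fixed admissible point.

As the ball grows and the pieces shrink, the resulting vectors $X''$ satisfy $\mathbb E|X-X''|\to0$ and $\limsup\mathbb E\tau(X'')\le\epsilon$. By (5), $V_{\lfloor88^dN\rfloor}(X)\le5\epsilon/11$. ∎

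## 6. Precomputable Bounds

Any pair $(h,\tau)$ satisfying (1) bounds the number of cells before a partition is computed. Theorem 2.1 shows that the best pair loses only a constant factor. We give two examples, writing $\mathbb B$ for the Euclidean unit ball.

**Corollary 6.1.** Fix $d$, let $D=L\mathbb B$, and let $0<\epsilon\le LR$. Up to factors depending only on $d$, the supremum of $n_{\rm all}(\epsilon)$ over each class of distributions below is as follows.

| Assumption | Number of cells |
|---|---|
| $\lvert X\rvert\le R$ almost surely | $(LR/\epsilon)^{d/2}$ |
| $\mathbb E\lvert X\rvert\le R$ | $(LR/\epsilon)^{(d+1)/2}$ |

For $d=1$, the first row is the square-root trade-off of Takazawa (2023).

*Proof.* By scaling we may take $L=R=1$.

*Bounded case.* Let $h(x)=\max_{u\in\mathbb B}(\langle x,u\rangle-|u|^2/2)$ and $\tau=\epsilon$. For $x,u\in\mathbb B$,
$$h(x)+h^*(u)-\langle x,u\rangle=|x-u|^2/2.$$
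Hence $\partial_\epsilon h(x)$ contains $(1-s)x+s\mathbb B$ with $s=\sqrt{\epsilon/2}$. This gives $n_{\rm vol}(\epsilon)\le(2/\epsilon)^{d/2}$.

Conversely, let $X$ be uniform on $\mathbb B$. Any $n$ balls of radius $(2n)^{-1/d}$ cover at most half of $\mathbb B$. Taking $f=h$ in (4) gives $V_n(X)\ge\frac14(2n)^{-2/d}$.

*Finite mean.* Let $h(x)=|x|$ and $\tau(x)=\epsilon|x|$. Then $\partial_{\tau(x)}h(x)$ contains a cap of $\mathbb B$ of height $\epsilon$. Its volume has order $\epsilon^{(d+1)/2}$, which gives the upper bound.

Conversely, let $0<\delta\le1/8$, and put
$$\varphi(u)=e^{|u|/\delta},\qquad f(x)=\max_{u\in\mathbb B}\big(\langle x,u\rangle-\varphi(u)\big).$$
Let $U$ have density proportional to $1/\varphi$ on the annulus $1/2\le|u|\le1$. Put $X=\nabla\varphi(U)$, so that $|X|=\varphi(U)/\delta$.

At $X$, an affine minorant of $f$ with slope $v$ has error at least
$$\varphi(v)-\varphi(U)-\langle X,v-U\rangle=\varphi(U)\Big[e^a-1-a+\frac{|v|(1-\cos\gamma)}{\delta}\Big].$$
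Here $a=(|v|-|U|)/\delta$, and $\gamma$ is the angle between $v$ and $U$. If the bracket is less than $1$, then $|a|<2$. This gives $|v|\ge1/4$, and hence $1-\cos\gamma<4\delta$.

For fixed $v$, these conditions hold on a fraction at most $c_d\delta^{(d+1)/2}$ of the volume of the annulus. So whenever $nc_d\delta^{(d+1)/2}\le1/2$, the choice of density gives
$$V_n(X)\ge\tfrac12\mathbb E\varphi(U)=\tfrac\delta2\,\mathbb E|X|.$$
Rescale $X$ so that $\mathbb E|X|=1$, and take $\delta=3\epsilon$. For $\epsilon>1/24$ the lower bound is trivial. ∎

## 7. Conclusions

For every integrable distribution, we determined the number of cells needed to linearize all convex losses with slopes in a given convex body, up to a factor depending only on the dimension. Within that factor, conditional means on a single polyhedral partition are as efficient as any deterministic method, and the volume formula (1) gives their number.

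Optimality here refers to the whole class $\mathcal F$. A particular program may need fewer cells, and randomized methods are not covered. The factor $2^{O(d^2)}$ is large, and we have not tested the algorithm numerically. We do not know whether the factor can be reduced to $2^{O(d)}$, or whether the running time can be made polynomial in $\log(\Omega/\epsilon)$.

## Appendix A. General Convex Families of Losses

Part 1 of Theorem 2.1 fails if $\mathcal F$ is replaced by an arbitrary convex family of convex functions.

**Proposition A.1.** For every integer $s\ge2$, there are a finite-valued $X$ in $\mathbb R^5$ and a convex family $\mathcal G$ of convex functions with the following properties.

- Each $f\in\mathcal G$ has a partition with at most $2s^2$ cells and $e_f\le1/4$.
- Every partition with at most $s^3/4$ cells has $e_f\ge3/4$ for some $f\in\mathcal G$.

*Proof.* Map the grid $\{1,\dots,s\}\times\{1,\dots,s^2\}$ into $\mathbb R^5$ by $(x,y)\mapsto(x,y,x^2,xy,y^2)$. Let $X$ be uniform on the image, and let $\Pi$ be its convex hull. Squared distances to points and to lines become affine functions under this map. Hence every image point is a vertex of $\Pi$, and the grid points on any line span a face of $\Pi$.

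Take a partition $\mathcal I$ with at most $s^3/4$ cells. Mark the conditional mean of every cell that contains at least two points. Let $f_{\mathcal I}$ be the largest convex function on $\Pi$ that is at most $0$ at the vertices and at most $-1$ at the marked points. Extend it to $\mathbb R^5$ as a maximum of affine functions.

On $\Pi$ we have $-1\le f_{\mathcal I}\le0$, and $f_{\mathcal I}$ vanishes on every face without a marked point. In particular, it vanishes at the vertices. Cells with a single point have total probability at most $1/4$, so $e_{f_{\mathcal I}}(\mathcal I)\ge3/4$. Let $\mathcal G$ be the convex hull of all the functions $f_{\mathcal I}$.

For $a=1,\dots,s$, the lines of slope $a$ define a partition $\mathcal L_a$ of the grid with at most $2s^2$ cells. Each cell has probability at most $s^{-2}$. A marked point lies in the face of a line only if its whole cell lies on that line, which happens for at most one line. Therefore
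$$\frac1s\sum_{a=1}^se_{f_{\mathcal I}}(\mathcal L_a)\le\frac1s\cdot\frac{s^3}4\cdot s^{-2}=\frac14.$$
The left-hand side is linear in the loss, so the same bound holds for every $f\in\mathcal G$. Hence, for each such $f$, some $\mathcal L_a$ has error at most $1/4$. ∎
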